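# Partitioning Vector-Valued Images with a Constant Number of Random Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Potts, or piecewise constant Mumford–Shah, model with quadratic data term for images with $s$ channels on a rectangular grid. The dimension of the grid and the weighted neighborhood system are fixed. We prove that the channels can be replaced by $O(\varepsilon^{-2}\log(1/\delta))$ Gaussian linear combinations. For each image and each jump penalty, two statements then hold with probability at least $1-\delta$. The minimal energy is preserved up to a factor $1\pm\varepsilon$. Moreover, every partition has a refinement whose energy for the original image is at most $1+\varepsilon$ times the energy of the given partition for the reduced image. The refinement is computed in polynomial time from the reduced image alone. The number of random channels is independent of $s$, of the image size, of the number of segments, and of the jump penalty. In contrast, the bounds obtained from the Johnson–Lindenstrauss lemma and from $k$-means clustering grow with the number of pixels or segments. Among data-independent linear reductions that preserve the minimal energy, our bound is optimal up to a constant factor for large $s$. The dependence on the dimension of the grid cannot be removed.

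**Key words.** Potts model, piecewise constant Mumford–Shah model, multispectral image segmentation, dimension reduction, random projection

**AMS subject classifications.** 94A08, 68U10, 68W20, 60B20, 90C26

## 1. Introduction

Partitioning an image into homogeneous segments is one of the basic problems of image analysis. Its classical variational formulation is the Potts model, also known as the piecewise constant Mumford–Shah model [7, 17]. For an image $f$ with values in $\mathbb R^s$ it reads

$$\min_u\ \gamma\,\|\nabla u\|_0+\|u-f\|_2^2. \tag{1.1}$$

Here $\|\nabla u\|_0$ measures the boundaries between the segments of $u$, and $\gamma>0$ is the price of a unit of boundary.

The number $s$ of channels is three for a color image. It is in the tens or hundreds for spectral images, and may be larger still for texture or kernel features. Storath and Weinmann [21] identified $s$ as a main obstacle to solving (1.1). Graph cuts [4] and convex relaxations [20] work with a discretized label space, and a regular discretization has size exponential in $s$. The splitting method of [21] lowers the cost per iteration to linear in $s$.

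This raises a question about the model itself: how many channels does the Potts problem need? Since the number of segments is unbounded, and each segment may have its own spectrum, one might expect the answer to grow with the image. We show that it does not.

### 1.1. State-of-the-art reduction strategies

The most common reduction is principal component analysis. With a bounded number of components it gives no guarantee for (1.1), because it may erase an edge of arbitrarily high contrast (see section 5.2).

Random projections do give guarantees. For a fixed partition, the optimal data term in (1.1) is a nonnegative combination of squared distances between pixel values. By the Johnson–Lindenstrauss lemma [12], $O(\varepsilon^{-2}\log N)$ channels therefore suffice for an image with $N$ pixels. The logarithm is necessary if all distances are to be preserved [14].

The data term is also the cost of a $k$-means clustering. Following earlier work [3, 6], and in parallel with [2], Makarychev, Makarychev, and Razenshteyn [16] proved that $O(\varepsilon^{-2}\log(k/\varepsilon))$ random channels preserve the cost of all partitions into $k$ parts. This is the closest earlier result known to us. For the Potts model, $k$ is not known in advance and may be proportional to $N$.

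In facility location the number of clusters is penalized instead of prescribed. There, Narayanan, Silwal, Indyk, and Zamir [18] and Huang, Jiang, Krauthgamer, and Yue [10] obtain target dimensions that depend on the doubling dimension of the data. For general data this is again of order $\log N$. A target dimension depending only on the accuracy is known for Euclidean Max-Cut [5]. Random projections have also been used in the statistical analysis of change points; see, e.g., [22]. We are not aware of a bound for (1.1) that is independent of the number of pixels and segments, even for univariate signals.

### 1.2. Our contribution

Let $V=\{1,\dots,n_1\}\times\dots\times\{1,\dots,n_d\}$ and $N=|V|$. We fix a finite neighborhood system $\mathcal N\subset\mathbb Z^d\setminus\{0\}$ that contains the coordinate unit vectors, and weights $\omega_a>0$ for $a\in\mathcal N$. This covers the anisotropic and near-isotropic discretizations of [21].

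For disjoint $S,S'\subset V$, let $\operatorname{cut}(S,S')$ be the sum of the weights $\omega_a$ over all pairs $(x,x+a)$ with one pixel in $S$ and the other in $S'$. For an image $f:V\to\mathbb R^s$ and $A\subset V$, let $\bar f_A$ be the mean of $f$ on $A$, and let $\operatorname{Var}_f(A)=\sum_{x\in A}|f_x-\bar f_A|^2$. The energy of a partition $\mathcal P$ of $V$ is

$$P_f(\mathcal P)=\gamma J(\mathcal P)+\sum_{A\in\mathcal P}\operatorname{Var}_f(A),\qquad J(\mathcal P)=\frac12\sum_{A\in\mathcal P}\operatorname{cut}(A,V\setminus A). \tag{1.2}$$

Segments need not be connected. The minimum $P_f^*$ of (1.2) is the minimum of the discrete version of (1.1).

We replace $f$ by the image $g_x=Gf_x$, where $G$ is a Gaussian matrix with $m$ rows. Theorem 1 shows that

$$m=O\big(\varepsilon^{-2}\log(1/\delta)\big)$$

rows preserve the minimal energy up to a factor $1\pm\varepsilon$, with probability at least $1-\delta$ for each given $f$ and $\gamma$. The constant depends only on $d$, $\mathcal N$, and $\omega$. Up to this constant, a whole image needs no more random measurements per pixel than are required to estimate the length of a single vector.

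Solutions transfer as well. Any partition computed from $g$, by any method, becomes a partition of nearly the same energy for $f$ after a polynomial-time refinement step. This step uses only $g$, so the original channels need not be recorded in order to find the segments. In particular, an approximation algorithm for a constant number of channels yields one for arbitrarily many channels with almost the same ratio.

The result rests on the geometry of the grid. On the $d$-dimensional hypercube, the Gaussian reduction needs at least a constant times $\sqrt d$ channels (Proposition 8).

Several ingredients of the proof come from elsewhere. Tolerating a small proportion of distorted pairs is the idea behind [16], and restricting to locally optimal solutions appears in [18]. We use randomly shifted dyadic grids as in [1] and the matrix deviation inequality of [15]. The sum in Lemma 4 is related to the nonlocal functionals of Gobbino [8] and Nguyen [19]. The main new step is a decomposition of the energy error in which each pixel enters at its own scale. It turns a sum over $\log N$ scales into a geometric series.

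### 1.3. Organization of the paper

Section 2 describes the reduction and states the main theorem. Section 3 collects the geometric estimates, and section 4 the probabilistic ones. Section 5 treats complexity and optimality. The proof of the main theorem is completed in Appendix A.

## 2. Channel reduction for the Potts problem

Let $G$ be an $m\times s$ matrix with independent normal entries of mean $0$ and variance $1/m$, and let $g=Gf$. If $m$ is fixed and the image is large, some edges of $f$ will be much weaker in $g$. A partition that ignores such an edge may be good for $g$ and poor for $f$. We therefore refine the partition before we use it.

We write $\|\cdot\|$ for the maximum norm on $\mathbb Z^d$ and measure diameters in this norm. A *scale* is a number $\ell\in\{1,2,4,\dots\}$. A *cube of side* $\ell$ is any integer translate of $\{1,\dots,\ell\}^d$.

Algorithm 1 cuts cubes out of segments according to two rules. Rule (a) makes cuts that lower the energy. Rule (b) makes cuts that are cheap in comparison with the residual they enclose. The bracket $[\cdot]$ equals one if its argument is true and zero otherwise.

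> **Algorithm 1: Refinement of a partition.**
>
> **Input:** image $g$, penalty $\gamma$, partition $\mathcal P$, tolerance $\varepsilon\in(0,1)$.
>
> **Output:** a refinement $\mathcal P'$ of $\mathcal P$.
>
> 1. For $x\in A\in\mathcal P$ and each scale $\ell$, set
> $$w_x=|g_x-\bar g_A|^2/\gamma,\qquad h_\ell(x)=\ell^{-1}(\ell w_x)^{3/4}\,[\ell w_x\ge1].$$
> These numbers are never updated.
> 2. Search for a current segment $A$, a scale $\ell$, and a cube $Q$ of side $\ell$ such that $S=A\cap Q$ satisfies one of the following:
>
>    (a) $\big|\sum_{x\in S}(g_x-\bar g_A)\big|^2>\gamma\,|S|\operatorname{cut}(S,A\setminus S)$;
>
>    (b) $\ell\le\frac12\operatorname{diam}A$ and $\varepsilon\sum_{x\in S}h_\ell(x)>\operatorname{cut}(S,A\setminus S)$.
> 3. If there is one, replace $A$ by $S$ and $A\setminus S$ and return to step 2. Otherwise stop.

Under either rule, $S$ is a nonempty proper subset of $A$. Hence the algorithm stops after fewer than $N$ splits. The order of the splits is arbitrary.

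**Theorem 1.** *There are constants $C,c>0$, depending only on $d$, $\mathcal N$, and $\omega$, with the following property. Let $\varepsilon,\delta\in(0,\frac12)$ and $m\ge C\varepsilon^{-2}\log(1/\delta)$. Fix a rectangular grid $V$, an image $f:V\to\mathbb R^s$, and $\gamma>0$, and let $g=Gf$. With probability at least $1-\delta$, both of the following hold.*

(i) $(1-\varepsilon)P_f^*\le P_g^*\le(1+\varepsilon)P_f^*$.

(ii) *For every partition $\mathcal P$, every output $\mathcal P'$ of Algorithm 1 with input $g,\gamma,\mathcal P$ and tolerance $c\varepsilon$ satisfies*
$$P_f(\mathcal P')\le(1+\varepsilon)P_g(\mathcal P).$$

*In particular, $P_g(\mathcal P)\le\alpha P_g^*$ implies $P_f(\mathcal P')\le(1+\varepsilon)^2\alpha P_f^*$.*

The partition in (ii) may depend on $G$ in any way. The next two sections prepare the proof, which is in Appendix A.

## 3. Geometric estimates for partitions

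In sections 3 and 4 and in Appendix A, we divide $f$ by $\sqrt\gamma$ and assume $\gamma=1$. There, $\varepsilon$ denotes the tolerance of Algorithm 1. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $d,\mathcal N,\omega$, and $a\asymp b$ if also $b\lesssim a$. Sums over $\ell$ run over scales.

### 3.1. Windows

A cube of side $\ell$ contains at most $\nu_\ell=\prod_i\min(\ell,n_i)$ pixels. We take local averages with the window

$$K_\ell(z,y)=\nu_\ell^{-1}\big(1+\|z-y\|/\ell\big)^{-d-2},\qquad z,y\in\mathbb Z^d.$$

Summing over cubes of side $\ell$ gives

$$\sum_{y\in V}K_\ell(z,y)\lesssim1,\qquad \sum_{z\in\ell\mathbb Z^d}\big(1+\|z-y\|/\ell\big)^{-d-1}\lesssim1. \tag{3.1}$$

Directly from the definition,

$$K_\ell(z,y)\le\big(1+\|z-z'\|/\ell\big)^{d+2}K_\ell(z',y),\qquad K_{2\ell}\asymp K_\ell. \tag{3.2}$$

Every $z$ is at distance at least $\|y-y'\|/2$ from $y$ or from $y'$. Thus (3.1) also yields

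$$\sum_{z\in\ell\mathbb Z^d}\nu_\ell K_\ell(z,y)K_\ell(z,y')\lesssim K_\ell(y,y'). \tag{3.3}$$

We further use the hat functions $\Lambda_z^\ell(x)=\prod_i(1-|x_i-z_i|/\ell)_+$. They satisfy

$$\sum_{z\in\ell\mathbb Z^d}\Lambda_z^\ell=1,\qquad \Lambda_{z'}^{2\ell}=\sum_{z\in\ell\mathbb Z^d}\Lambda_{z'}^{2\ell}(z)\,\Lambda_z^\ell\quad(z'\in2\ell\mathbb Z^d). \tag{3.4}$$

The set of *nodes* $z\in\ell\mathbb Z^d$ whose hat function does not vanish on $V$ is denoted by $Z_\ell$.

### 3.2. Properties of the refined partition

For a segment $A$ with $\operatorname{Var}_g(A)>0$, let $L_A$ be the smallest scale with

$$L_A\ge\max\{1+\operatorname{diam}A,\ |A|/\operatorname{Var}_g(A)\}. \tag{3.5}$$

**Lemma 2.** *The output of Algorithm 1 satisfies $P_g(\mathcal P')\le(1+7\varepsilon)P_g(\mathcal P)$. Let $A\in\mathcal P'$ have positive variance, and put $R_x=g_x-\bar g_A$. Then $|R_x|\lesssim1$ on $A$. For every scale $\ell\le L_A$ and every $z\in\mathbb Z^d$, the function $\Phi=\nu_\ell K_\ell(z,\cdot)$ satisfies*

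$$\Big|\sum_A\Phi R\Big|+\Big|\sum_A\Lambda_z^\ell R\Big|\lesssim\ell^{-1/2}\sum_A\Phi, \tag{3.6}$$

$$\sum_A\Phi\,\big(1+\ell|R|^2\big)^{3/4}\lesssim\varepsilon^{-1}\sum_A\Phi. \tag{3.7}$$

*Proof.* Splitting $S$ from a segment $A$ lowers the data term by

$$\Big|\sum_S(g-\bar g_A)\Big|^2\big(|S|^{-1}+|A\setminus S|^{-1}\big).$$

Hence rule (a) lowers the energy, and rule (b) raises it by at most $\varepsilon\sum_Sh_\ell$. After a split by rule (b), the pixels of $S$ lie in a segment of diameter less than $\ell$. So each pixel is charged at most once per scale. Since $\sum_\ell h_\ell(x)\le w_x/(1-2^{-1/4})\le7w_x$, the energy bound follows.

From now on let $A\in\mathcal P'$, so that neither rule applies to $A$. Rule (a) with $\ell=1$ gives $|R_x|\lesssim1$.

Tile $\mathbb Z^d$ by cubes of side $\ell$ with a uniformly random shift. Subdivide dyadically to obtain tilings $\mathcal Q_t$ for all scales $t\le\ell$. A pair $(x,x+a)$ is separated by $\mathcal Q_t$ with probability at most $d\|a\|/t$. On each tile $Q$, the function $\Phi$ is comparable to its maximum $\Phi_Q$. Therefore

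$$\mathbb E\sum_{Q\in\mathcal Q_t}\Phi_Q\operatorname{cut}(A\cap Q,A\setminus Q)\lesssim t^{-1}\sum_A\Phi. \tag{3.8}$$

As rule (a) does not apply, the Cauchy–Schwarz inequality gives

$$\mathbb E\sum_{Q\in\mathcal Q_t}\Phi_Q\Big|\sum_{A\cap Q}R\Big|\lesssim t^{-1/2}\sum_A\Phi.$$

Let $F$ be $\Phi$ or $\Lambda_z^\ell$. Then $|F|\lesssim\Phi$, and $|F(y)-F(y')|\lesssim\Phi(y)\|y-y'\|/\ell$ whenever $\|y-y'\|\le\ell$. Let $F_t$ be constant on each tile of $\mathcal Q_t$ and agree with $F$ at its lowest corner. Then

$$F=F_\ell+\sum_{t<\ell}(F_t-F_{2t}).$$

The term with index $t\le\ell$ is constant on each $Q\in\mathcal Q_t$, with modulus $\lesssim(t/\ell)\Phi_Q$. Hence

$$\Big|\sum_AFR\Big|\lesssim\sum_{t\le\ell}(t/\ell)\,t^{-1/2}\sum_A\Phi\lesssim\ell^{-1/2}\sum_A\Phi,$$

which is (3.6).

For (3.7), suppose first that $\ell\le\frac12\operatorname{diam}A$. We have $(\ell w)^{3/4}\le1+\ell h_\ell$, and rule (b) does not apply. So (3.8) with $t=\ell$ gives

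$$\sum_A\Phi\,(\ell w)^{3/4}\lesssim\varepsilon^{-1}\sum_A\Phi.$$

The same argument applies with $\Phi\equiv1$ and the largest scale $\ell_0\le\frac12\operatorname{diam}A$. It shows that the mean of $(\ell_0w)^{3/4}$ over $A$ is $\lesssim\varepsilon^{-1}$. On $A$, the number $w_x$ is the squared distance from $g_x$ to one fixed vector. By the triangle inequality and Jensen's inequality,

$$|R_x|^{3/2}\lesssim w_x^{3/4}+|A|^{-1}\sum_Aw^{3/4}.$$

This proves (3.7) in the present case. It also shows that

$$|A|^{-1}\sum_A\big((1+\operatorname{diam}A)|R|^2\big)^{3/4}\lesssim\varepsilon^{-1}. \tag{3.9}$$

If $\operatorname{diam}A\le1$, then (3.9) follows from $|R|\lesssim1$.

Now let $\ell>\frac12\operatorname{diam}A$. Then $\Phi$ is comparable to a constant on $A$. By (3.5), either $\ell\le2(1+\operatorname{diam}A)$ or $\ell\le2|A|/\operatorname{Var}_g(A)$. In the first case (3.7) follows from (3.9), and in the second from Jensen's inequality. ∎

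### 3.3. Two estimates by univariate slices

The next two lemmas are proved by restriction to lines. We regard pixels as unit cubes and tile $\mathbb R^d$ by repeatedly reflecting the image domain in its faces. Images and partitions extend to $\mathbb R^d$, and each segment becomes the union of its mirror images. The extended partition has no boundary on the mirrors, so its boundary area per copy of the domain is $\lesssim J(\mathcal P)$.

Let $B$ be a ball and $v$ a direction. Count the boundary crossings inside $B$ on each line parallel to $v$. The integral of this count over the lines is at most the boundary area in $B$. For large $B$, that area is $\lesssim J(\mathcal P)|B|/N$.

The first lemma says that the boundary term pays for thin parts of segments.

**Lemma 3.** *For every partition $\mathcal P$ there are numbers $\eta_x\in[0,1]$ with $\sum_x\eta_x\lesssim J(\mathcal P)$ such that, for all $x\in A\in\mathcal P$ and all scales $\ell$,*

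$$\sum_{y\in A}K_\ell(x,y)\gtrsim(1+\ell\eta_x)^{-d}.$$

*Proof.* For $X\in\mathbb R^d$ and a direction $v$, let $\lambda(X,v)\in[0,\infty]$ be the length of the maximal interval through $X$ in direction $v$ that stays in one extended segment. Let $\eta(X)$ be the average of $1/\lambda(X,v)$ over all directions.

On a line, each maximal interval contributes at most one to the integral of $1/\lambda$. The integral over a chord of $B$ is thus at most one plus the number of crossings. We integrate over lines, divide by $|B|/N$, and let $B$ grow. This shows that the integral of $\eta$ over the image domain is $\lesssim J(\mathcal P)$. In the interior of each pixel $x$, choose a point $X$ at which $\eta$ is at most its pixel average, and set $\eta_x=\min\{1,\eta(X)\}$.

If $\eta_x=1$, the claim follows from $K_\ell(x,x)\ge\ell^{-d}$. Otherwise, $\lambda(X,v)\ge1/(2\eta_x)$ for at least half of the directions. So for at least a quarter of them, the ray from $X$ stays in the extended segment for a length of at least $1/(4\eta_x)$. The extended segment therefore occupies a volume $\gtrsim\ell^d(1+\ell\eta_x)^{-d}$ in the ball of radius $\ell$ about $X$.

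Folding this ball back into the domain reaches only pixels within distance $\ell+1$ of $x$. Each of them receives a volume $\lesssim\prod_i(1+\ell/n_i)\lesssim\ell^d/\nu_\ell$. Hence $A$ contains $\gtrsim\nu_\ell(1+\ell\eta_x)^{-d}$ such pixels, and the claim follows. ∎

The second lemma counts pairs at distance about $\ell$ whose contrast is about $\ell^{-1/2}$. For such pairs the two terms of the Potts functional compete. Let

$$\psi(t)=\min\{t^2,t^{-1}\},\qquad\psi(0)=0.$$

**Lemma 4.** *Every image $f$ satisfies*

$$\sum_\ell\ell^{-1}\sum_{x,y\in V}K_\ell(x,y)\,\psi\big(\ell|f_x-f_y|^2\big)\lesssim P_f^*.$$

*Proof.* Write $f=u+r$, where $u$ consists of the segment means of an optimal partition $\mathcal P$. If $|u_x-u_y|\ge2|r_x-r_y|$, then $|f_x-f_y|\asymp|u_x-u_y|$. Otherwise $|f_x-f_y|\le3|r_x|+3|r_y|$. In both cases,

$$\psi(\ell|f_x-f_y|^2)\lesssim\psi(\ell|u_x-u_y|^2)+\min\{1,\ell^2|r_x|^4\}+\min\{1,\ell^2|r_y|^4\}.$$

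We have $\sum_\ell\ell^{-1}\min\{1,\ell^2|r_x|^4\}\lesssim|r_x|^2$. By (3.1), the last two terms contribute $\lesssim\|r\|_2^2$. It remains to bound the sum for $u$ by a multiple of $J(\mathcal P)$.

Each pixel has $\gtrsim\ell^d/\nu_\ell$ copies within distance $\ell$ in the reflected tiling. Up to a constant, the sum for $u$ is therefore bounded by

$$\sum_\ell\iint\ell^{-d-1}\big(1+|X-X'|/\ell\big)^{-d-2}\,\psi\big(\ell|u(X)-u(X')|^2\big)\,dX'\,dX,$$

where $X$ ranges over the domain and $X'$ over $\mathbb R^d$. By reflection symmetry and Fatou's lemma, it suffices to bound the same expression over $B\times B$ by a multiple of $J(\mathcal P)|B|/N$ for large balls $B$. We pass to polar coordinates for $X'-X$. It is then enough to show, on each chord of $B$, that

$$\sum_\ell\iint\ell^{-2}\big(1+|t-t'|/\ell\big)^{-3}\psi\big(\ell|u(t)-u(t')|^2\big)\,dt\,dt' \tag{3.10}$$

is at most a constant times the number of crossings.

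Without crossings, (3.10) vanishes. Otherwise the crossings divide the chord into at most twice as many intervals as there are crossings, and $u$ is constant on each interval. We charge a pair of distinct intervals $I,I'$ with $|I|\le|I'|$ to $I$.

Note that $\sum_\ell\psi(\ell a)\lesssim1$ uniformly in $a\ge0$. The kernel in (3.10) has integral at most $\frac12$ over $I\times I'$, and it is bounded pointwise by $|t-t'|^{-2}$. So the pair contributes

$$\lesssim\min\Big\{1,\ \int_I\int_{I'}|t-t'|^{-2}\,dt'\,dt\Big\}.$$

At most two intervals $I'$ with $|I'|\ge|I|$ are at distance less than $|I|$ from $I$. For the remaining ones, the double integrals sum to at most $2$. Each interval is thus charged a bounded amount. ∎

## 4. Local accuracy of the random projection

A matrix with few rows cannot be accurate on all pairs of pixels. We show that it is accurate on averages of pairs within each window, up to a random factor. These factors are summable over all windows. We fix the conjugate exponents

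$$p=32d+1,\qquad q=p/(p-1).$$

### 4.1. A single window

We use the matrix deviation inequality [15] in the following form. Let $T\subset\mathbb R^s$ be bounded, and let $Y$ be a standard Gaussian vector. For $u\ge0$, with probability at least $1-2e^{-u^2}$,

$$\sqrt m\,\sup_{v\in T}\big||Gv|-|v|\big|\le C_0\Big(\mathbb E\sup_{v\in T}|\langle Y,v\rangle|+u\sup_{v\in T}|v|\Big), \tag{4.1}$$

where $C_0$ is an absolute constant. For a random variable $X$ we write $\|X\|_k=(\mathbb E|X|^k)^{1/k}$.

**Lemma 5.** *Let $(v_e)$ be a finite family of vectors with weights $\pi_e\ge0$, and let $\Psi=\sum_e\pi_e\psi(|v_e|^2)$. There is a random variable $\Xi\ge0$ such that, almost surely, every linear combination $v=\sum_e\pi_ec_ev_e$ satisfies*

$$\big||Gv|-|v|\big|\le\frac{\Xi}{\sqrt m}\Big(\sum_e\pi_e|c_e|^q\big(1+|Gv_e|^2\big)^{3/4}\Big)^{1/q}.$$

*Moreover, $\|\Xi\|_k\lesssim\sqrt k\,\Psi^{1/p}$ for all integers $k$ with $2p\le k\le m/8$.*

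*Proof.* We discard zero vectors and zero weights. Put $t_e=|v_e|^2$ and $\chi_e=\min\{t_e^{1/4},t_e^{-1/12}\}$. Then

$$|v_e|\le\chi_e^2(1+t_e)^{2/3},\qquad\chi_e^{2p}\le\psi(t_e).$$

Let $q_1$ be conjugate to $2p$. Let $T$ consist of the combinations $\sum_e\pi_ec_ev_e$ for which $(c_e|v_e|/\chi_e)_e$ has norm at most one in $L^{q_1}(\pi)$. By Hölder's inequality, $\sup_T|v|\le\Psi^{1/(2p)}$ and

$$\mathbb E\sup_T|\langle Y,v\rangle|\le\mathbb E\Big(\sum_e\pi_e\chi_e^{2p}\big|\langle Y,v_e/|v_e|\rangle\big|^{2p}\Big)^{1/(2p)}\lesssim\Psi^{1/(2p)}.$$

Let $\Xi_1$ be the left-hand side of (4.1) for this set. Then $\|\Xi_1\|_{2k}\lesssim\sqrt k\,\Psi^{1/(2p)}$.

Next put $\zeta_e=\max\{1,|v_e|^2/|Gv_e|^2\}$. The variable $m|Gv_e|^2/|v_e|^2$ is chi-squared with $m$ degrees of freedom. Its moment of order $-2k$ equals $1/((m-2)(m-4)\cdots(m-4k))$. Hence $\|\zeta_e\|_{2k}\le3$. By Minkowski's inequality, $\Xi_2=\|\chi\zeta\|_{L^{2p}(\pi)}$ satisfies $\|\Xi_2\|_{2k}\le3\Psi^{1/(2p)}$.

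Finally,

$$|c_e||v_e|/\chi_e\le|c_e|\big(1+|Gv_e|^2\big)^{2/3}\,\chi_e\zeta_e.$$

We have $1/q_1=1/q+1/(2p)$ and $2q/3\le3/4$. Hölder's inequality now gives the first claim with $\Xi=\Xi_1\Xi_2$. The moment bound follows from $\|\Xi\|_k\le\|\Xi_1\|_{2k}\|\Xi_2\|_{2k}$. ∎

### 4.2. All windows simultaneously

We use two kinds of indices $i$. Each has a scale $\ell$, a family of pixel pairs $e$ with weights $\pi_e$, and a mass $\lambda_i$.

- A *pixel index* is $i=(\ell,x)$ with $x\in V$. Its pairs are $e=(x,y)$ with $y\in V$. We set $\pi_e=K_\ell(x,y)$ and $\lambda_i=1/\ell$.
- A *node index* is $i=(\ell,z)$ with $z\in Z_\ell$. Its pairs are $e=(y,y')\in V^2$. We set $\pi_e=K_\ell(z,y)K_\ell(z,y')$ and $\lambda_i=\nu_\ell/\ell$.

For $e=(y,y')$ we write $f_e=f_y-f_{y'}$ and $g_e=Gf_e$. The error of the projection is the bilinear form

$$\Delta(a,b)=\langle Ga,Gb\rangle-\langle a,b\rangle,\qquad\Delta(a)=\Delta(a,a).$$

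**Proposition 6.** *Let $k\ge2p$ be an integer, and let $m\ge C\varepsilon^{-2}k$ with $C$ sufficiently large. With probability at least $1-2e^{-k}$, there are numbers $\xi_i\ge0$ with*

$$\sum_i\lambda_i\big(\xi_i^p+\xi_i^{2p}\big)\le2P_f^* \tag{4.2}$$

*and the following property. For an index $i$ and a represented vector $a=\sum_e\pi_ec_ef_e$, put*

$$M(a)=\varepsilon\,\xi_i\,\ell^{-1/2}\Big(\sum_e\pi_e|c_e|^q\big(1+\ell|g_e|^2\big)^{3/4}\Big)^{1/q}.$$

*Then any two vectors represented at the same index satisfy*

$$|\Delta(a,b)|\lesssim M(a)|Gb|+M(b)|Ga|+M(a)M(b). \tag{4.3}$$

*Proof.* Apply Lemma 5 at each index to the vectors $\sqrt\ell\,f_e$. By (3.1), $\Psi_i\lesssim1$. By (3.3) and Lemma 4, $\sum_i\lambda_i\Psi_i\lesssim P_f^*$. For $j=1,2$, Minkowski's inequality therefore gives

$$\Big\|\sum_i\lambda_i\Xi_i^{jp}\Big\|_{k/(jp)}\le(C_1\sqrt k)^{jp}P_f^*$$

with a constant $C_1$. Set $\xi_i=\Xi_i/(3C_1\sqrt k)$. Markov's inequality yields (4.2) with probability at least $1-2e^{-k}$. For large $C$ we have $3C_1\sqrt{k/m}\le\varepsilon$. Thus $\big||Ga|-|a|\big|\le M(a)$, and so

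$$|\Delta(a)|\le2M(a)\widehat M(a),\qquad\text{where }\widehat M(a)=|Ga|+M(a).$$

Both $M$ and $\widehat M$ are seminorms in the coefficients. We insert this bound into

$$4\Delta(a,b)=\Delta(ta+b/t)-\Delta(ta-b/t)$$

and take the infimum over $t>0$. The result is

$$|\Delta(a,b)|\le M(a)\widehat M(b)+M(b)\widehat M(a)+2\big(M(a)\widehat M(a)M(b)\widehat M(b)\big)^{1/2}.$$

The last term is at most the sum of the first two. This proves (4.3). ∎

## 5. Complexity and optimality

### 5.1. Complexity and runtime

Forming $g$ takes $O(Nsm)$ arithmetic operations. If segment values in $\mathbb R^s$ are wanted at the end, they take another $O(Ns)$.

In Algorithm 1, the cubes of a given side have at most $2^dN$ distinct intersections with $V$. Only $O(\log N)$ scales give different families of intersections. With summed-area tables, one segment can be tested against all cubes in $O(mN\log N)$ operations. Fewer than $2N$ segments ever occur. The refinement thus takes $O(mN^2\log N)$ operations, independently of $s$. We have not tried to optimize this bound.

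### 5.2. Lower bounds and comparison to related approaches

We first show that the number of channels in Theorem 1 has the right order.

**Proposition 7.** *Let $\varepsilon,\delta$ be sufficiently small. Suppose a random $m\times s$ matrix $G$, whose distribution is independent of the image, satisfies Theorem 1(i) with probability at least $1-\delta$ for each two-pixel image and each $\gamma$. Then $m\gtrsim\min\{s,\varepsilon^{-2}\log(1/\delta)\}$.*

*Proof.* Take the pixel values $0$ and $v$ with $|v|=1$, and choose $\gamma$ so that separating the pixels costs one. Then $P_f^*=\frac12$ and $P_g^*=\min\{1,\frac12|Gv|^2\}$. Hence $\big||Gv|^2-1\big|\le\varepsilon$ with probability at least $1-\delta$ for every unit vector $v$. Every distribution with this property obeys the stated lower bound [11, 13]. ∎

Next, Theorem 1 has no analogue on arbitrary graphs.

**Proposition 8.** *Let $V$ be the $d$-dimensional hypercube, identified with $\{-1,1\}^d$, with nearest neighbors and unit weights. Let $f_x=x$ and $\gamma=3$. If $288m^2\le d$, then $P_g^*\le\frac12P_f^*$ with probability at least $\frac12$.*

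*Proof.* For $A\subset V$ and $v=\bar f_A$, Jensen's inequality gives

$$e^{|v|^2}\le|A|^{-1}\sum_{x\in V}e^{\langle v,x\rangle}\le(N/|A|)\,e^{|v|^2/2}.$$

Thus $|\bar f_A|^2\le2\ln(N/|A|)$. The edge-isoperimetric inequality [9] states that $\operatorname{cut}(A,V\setminus A)\ge|A|\log_2(N/|A|)$. Every partition therefore satisfies

$$\sum_A|A||\bar f_A|^2\le4\ln2\cdot J(\mathcal P)\le3J(\mathcal P).$$

It follows that $P_f^*=dN$.

By Markov's inequality, the squared Frobenius norm of $G$ is at most $2d$ with probability at least $\frac12$. In that event, partition the pixels according to the cell containing $g_x$ in a randomly shifted grid of mesh $h=12\sqrt{2m}$ in $\mathbb R^m$. The data term is at most $Nmh^2/4=72Nm^2\le dN/4$.

Let $G_i$ be the $i$th column of $G$. Each of the $N/2$ edges in direction $i$ is cut with probability at most $2\sqrt m\,|G_i|/h$. The expected boundary cost is thus at most $3Nd\sqrt{2m}/h=dN/4$. Some shift gives energy at most $dN/2$. ∎

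The inequality in Theorem 1(ii) fails without refinement. Fix $m$, let $d=1$ with unit jump cost, and let $f_1,\dots,f_N$ be orthogonal vectors of squared length $N^{1+1/m}$. The projected differences of disjoint adjacent pairs are independent. Each is contracted in squared length by a factor $N^{-3/(2m)}$ or smaller with probability at least $c_mN^{-3/4}$, where $c_m>0$. So with probability tending to one, such a pair exists. Merge this pair and leave all other pixels as singletons. The resulting partition has energy at most $N+o(N)$ for $g$, and at least $N^{1+1/m}$ for $f$.

Finally, principal components cannot replace the random matrix. Take a signal with consecutive values $a_1e_1,-a_1e_1,\dots,a_se_s,-a_se_s$, where $e_1,\dots,e_s$ are orthonormal and $a_1>\dots>a_s>0$. Projection onto $m<s$ principal components maps the last two pixels to zero. Every minimizer of the reduced problem places them in one segment. This costs at least $2a_s^2$ for the original signal, which is arbitrarily large compared with the minimal energy.

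## 6. Conclusion

On rectangular grids of fixed dimension, with a fixed neighborhood system, the quadratic Potts problem for arbitrarily many channels reduces to the same problem with $O(\varepsilon^{-2}\log(1/\delta))$ channels. With probability at least $1-\delta$, the minimal energy is preserved up to a factor $1\pm\varepsilon$, and solutions transfer after a refinement that uses only the reduced image.

The constant in Theorem 1 is not explicit, and we make no claim about the number of channels needed in practice. The theorem does not cover missing pixels or other data terms. We do not know whether exact minimizers of the reduced problem need the refinement, or whether the refinement can be carried out in nearly linear time.

## Appendix A. Proof of Theorem 1

Let $k=\max\{2p,\lceil\ln(3/\delta)\rceil\}$ and $m\ge C\varepsilon^{-2}k$. We work on the event of Proposition 6. We also assume that $g_x=g_y$ implies $f_x=f_y$, which holds almost surely. Let $\mathcal P'$ be any output of Algorithm 1 with tolerance $\varepsilon$. Our goal is the estimate

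$$|P_g(\mathcal P')-P_f(\mathcal P')|\lesssim\varepsilon\big(P_f^*+P_g(\mathcal P')\big). \tag{A.1}$$

Its proof is deterministic. Segments on which $g$ is constant contribute nothing to the left-hand side, and we ignore them.

*Step 1: The scale of a pixel.* Let $\eta$ be given by Lemma 3 for $\mathcal P'$. Fix a segment $A$, and write $L=L_A$ and $R_x=g_x-\bar g_A$. For $x\in A$ set

$$\rho_x=|R_x|^2+\eta_x+1/L.$$

By Lemma 2, $\rho_x\lesssim1$. By (3.5) and Lemma 3, summation over all segments gives

$$\sum_x\rho_x\lesssim P_g(\mathcal P'). \tag{A.2}$$

We call $x$ *active* at scale $\ell$ if $\ell\rho_x\ge1$, and we denote the set of active pixels of $A$ by $A_\ell$. The first active scale $\ell(x)$ satisfies $\ell(x)\le L$ and $\ell(x)\rho_x\lesssim1$. All scales will be summed by means of the geometric series

$$\sum_{\ell\ge\ell(x)}\ell^{-1}(\ell\rho_x)^{7/8}\lesssim\rho_x. \tag{A.3}$$

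For $\ell\le L$ and $z\in\mathbb Z^d$, define the local density, weights, and mean of the segment by

$$\theta_\ell(z)=\sum_{y\in A}K_\ell(z,y),\qquad\varphi_z^\ell(y)=\frac{K_\ell(z,y)}{\theta_\ell(z)},\qquad\mu_z^\ell=\sum_{y\in A}\varphi_z^\ell(y)f_y.$$

At the scale $2L$, we let every $\varphi_z^{2L}$ be uniform on $A$, so that $\mu_z^{2L}=\bar f_A$. By (3.6),

$$|G\mu_z^\ell-\bar g_A|\lesssim\ell^{-1/2}\qquad(\ell\le2L). \tag{A.4}$$

For $\ell\le L$ we also need the local averages

$$H_\ell(z)=\sum_{y\in A_\ell}\varphi_z^\ell(y)(\ell\rho_y)^{3/4},\qquad U_\ell(z)=\sum_{y\in A}\varphi_z^\ell(y)\big(1+\ell|R_y|^2\big)^{3/4}.$$

Inactive pixels have $\ell|R_y|^2<1$. Together with (3.7), this gives

$$U_\ell(z)\lesssim1+H_\ell(z),\qquad\varepsilon\,U_\ell(z)^{1/q}\lesssim1. \tag{A.5}$$

For a pair $e=(y,y')$ in $A$ we will use

$$(1+\ell|g_e|^2)^{3/4}\lesssim(1+\ell|R_y|^2)^{3/4}+(1+\ell|R_{y'}|^2)^{3/4}. \tag{A.6}$$

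*Step 2: Decomposition of the error.* Put

$$T_\ell(x)=\sum_{z\in Z_\ell}\Lambda_z^\ell(x)\,\Delta(f_x-\mu_z^\ell).$$

Then $T_{2L}(x)=\Delta(f_x-\bar f_A)$. Telescoping from $\ell(x)$ to $2L$ for each pixel yields

$$\operatorname{Var}_g(A)-\operatorname{Var}_f(A)=\sum_{x\in A}T_{\ell(x)}(x)+\sum_{\ell\le L}\ \sum_{x\in A_\ell}\big(T_{2\ell}(x)-T_\ell(x)\big). \tag{A.7}$$

*Step 3: The initial terms.* Let $\ell=\ell(x)$ and $\Lambda_z^\ell(x)>0$. Since $\ell\eta_x\lesssim1$, Lemma 3 gives $\theta_\ell(x)\asymp1$. By (3.2), $\varphi_z^\ell\asymp K_\ell(x,\cdot)$ on $A$. Hence

$$a=f_x-\mu_z^\ell=\sum_{y\in A}\varphi_z^\ell(y)(f_x-f_y)$$

is represented at the pixel index $i=(\ell,x)$, with coefficients $|c_{(x,y)}|\lesssim[y\in A]$. We have $\ell|R_x|^2\lesssim1$. Thus (A.4) and (A.6) give

$$|Ga|\lesssim\ell^{-1/2},\qquad M(a)\lesssim\varepsilon\xi_i\ell^{-1/2}U_\ell(x)^{1/q}.$$

By (4.3), (A.5), and Young's inequality,

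$$|T_\ell(x)|\lesssim\frac\varepsilon\ell(\xi_i+\xi_i^2)\big(1+H_\ell(x)\big)^{1/q}\lesssim\frac\varepsilon\ell\big(\xi_i^p+\xi_i^{2p}+1+H_\ell(x)\big).$$

Using $\theta_\ell(x)\asymp1$ and (3.1), we get

$$\sum_{x\in A:\ \ell(x)=\ell}\big(1+H_\ell(x)\big)\lesssim\sum_{y\in A_\ell}(\ell\rho_y)^{3/4}.$$

We now sum over scales and segments. By (4.2), (A.3), and (A.2), the initial terms contribute $\lesssim\varepsilon(P_f^*+P_g(\mathcal P'))$ in total.

*Step 4: The increments.* By (3.4), the increment at scale $\ell$ in (A.7) equals

$$\sum_{z\in Z_\ell}\ \sum_{z'\in2\ell\mathbb Z^d}\Lambda_{z'}^{2\ell}(z)\,\Delta(a,b),$$

where $a$ and $b$ depend on $z,z'$ through

$$a=\sum_{x\in A_\ell}\Lambda_z^\ell(x)\big(2f_x-\mu_z^\ell-\mu_{z'}^{2\ell}\big),\qquad b=\mu_z^\ell-\mu_{z'}^{2\ell}.$$

The inner sum is a convex combination over nodes with $\|z-z'\|\le\ell$. Fix such a pair. We abbreviate

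$$\theta=\theta_\ell(z),\quad H=H_\ell(z),\quad U=U_\ell(z),\quad W=\nu_\ell\theta,\quad\varphi=\varphi_z^\ell,\quad\varphi'=\varphi_{z'}^{2\ell},$$

and we write $\xi$ for the factor at the node index $(\ell,z)$.

On $A$ we have $\Lambda_z^\ell\lesssim W\varphi$ and $\varphi'\asymp\varphi$. The latter follows from (3.2) if $\ell<L$, and from $\operatorname{diam}A\le L$ if $\ell=L$. Moreover,

$$a=\sum_{y\in A_\ell,\ y'\in A}\Lambda_z^\ell(y)(\varphi+\varphi')(y')(f_y-f_{y'}),\qquad b=\sum_{y,y'\in A}\varphi(y)\varphi'(y')(f_y-f_{y'}).$$

The weights of the node index on $A\times A$ are $\theta^2\varphi(y)\varphi(y')$. So $a$ has coefficients $\lesssim W\theta^{-2}$ supported on $A_\ell\times A$, and $b$ has coefficients $\lesssim\theta^{-2}$ supported on $A\times A$. By (A.6) and $\sum_{A_\ell}\varphi\le\min\{1,H\}$,

$$M(a)\lesssim\varepsilon\xi\ell^{-1/2}\theta^{-2/p}\,WH^{1/q},\qquad M(b)\lesssim\varepsilon\xi\ell^{-1/2}\theta^{-2/p}\,U^{1/q}. \tag{A.8}$$

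Next we show that

$$|Gb|\lesssim\ell^{-1/2},\qquad|Ga|\lesssim\ell^{-1/2}W\min\{1,H\}. \tag{A.9}$$

The bound on $Gb$ follows from (A.4). For $Ga$, (A.4) gives

$$|Ga|\lesssim\Big|\sum_{A_\ell}\Lambda_z^\ell R\Big|+\ell^{-1/2}W\min\{1,H\}.$$

Active pixels satisfy $\ell^{1/2}|R_x|\le(\ell\rho_x)^{3/4}$, so the first term is $\lesssim\ell^{-1/2}WH$. It is also $\lesssim\ell^{-1/2}W$. Indeed, the sum over all of $A$ obeys this bound by (3.6), and inactive pixels have $|R_x|<\ell^{-1/2}$. This proves (A.9).

We insert (A.8) and (A.9) into (4.3). For the term $M(b)|Ga|$, we use the first part of (A.5) and $\min\{1,H\}(1+H)^{1/q}\lesssim H^{1/q}$. For the term $M(a)M(b)$, we use the second part of (A.5). Since $\theta\lesssim1$, we obtain

$$|\Delta(a,b)|\lesssim\frac{\varepsilon W}{\ell}(\xi+\xi^2)\,\theta^{-4/p}H^{1/q}\lesssim\frac{\varepsilon W}{\ell}\big(\xi^p+\xi^{2p}+\theta^{-\kappa}H\big). \tag{A.10}$$

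The second step is Young's inequality, with $\kappa=4q/p=1/(8d)$.

At a fixed node, the numbers $W$ of all segments sum to $\lesssim\nu_\ell$ by (3.1). By (4.2), the terms of (A.10) that contain $\xi$ therefore sum to $\lesssim\varepsilon P_f^*$.

For the remaining term, (3.2) and $(d+2)\kappa\le1$ give

$$\theta_\ell(z)^{-\kappa}\le(1+\|z-y\|/\ell)\,\theta_\ell(y)^{-\kappa}.$$

For active $y$, Lemma 3 gives $\theta_\ell(y)^{-\kappa}\lesssim(\ell\rho_y)^{1/8}$. Using (3.1), we conclude that

$$\sum_{z\in Z_\ell}W\theta^{-\kappa}H=\sum_{y\in A_\ell}(\ell\rho_y)^{3/4}\sum_{z\in Z_\ell}\frac{\theta_\ell(z)^{-\kappa}}{(1+\|z-y\|/\ell)^{d+2}}\lesssim\sum_{y\in A_\ell}(\ell\rho_y)^{7/8}.$$

We multiply by $\varepsilon/\ell$ and sum over scales and segments. By (A.3) and (A.2), the result is $\lesssim\varepsilon P_g(\mathcal P')$. Together with Step 3, this proves (A.1).

*Step 5: Conclusion.* Let $C_2$ be the constant in (A.1), and assume $C_2\varepsilon\le\frac12$. Since $P_f^*\le P_f(\mathcal P')$, (A.1) and Lemma 2 give

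$$P_f(\mathcal P')\le\frac{1+C_2\varepsilon}{1-C_2\varepsilon}\,(1+7\varepsilon)\,P_g(\mathcal P).$$

This holds for all $\mathcal P$ on the same event. Replacing $\varepsilon$ by $c\varepsilon$ for a small constant $c$ proves (ii). Applying (ii) to a minimizer for $g$ proves the lower bound in (i).

For the upper bound, fix an optimal partition for $f$, with residuals $r_x$. Its data term for $g$ is $\sum_x|r_x|^2X_x$, where each $mX_x$ is chi-squared with $m$ degrees of freedom. We have $\|X_x-1\|_k\lesssim\sqrt{k/m}$ for $k\le m$. By the inequalities of Minkowski and Markov, this data term is at most $(1+\varepsilon)\sum_x|r_x|^2$ with probability at least $1-e^{-k}$. In that event $P_g^*\le(1+\varepsilon)P_f^*$.

The total failure probability is at most $3e^{-k}\le\delta$, and $k\lesssim\log(1/\delta)$. ∎
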